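\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[itemize]{label=$\cdot$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Double-Spend Counterattacks with Many Victims: The Cost of Theft When Some Retaliate Automatically}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-spending with rented hashrate is cheap because block rewards repay most of the rent. Moroz, Aronoff, Narula and Parkes (2020) showed that one victim's threat to counterattack can support a no-attack equilibrium, and asked what happens when many victims are robbed at once. We answer this when each merchant, independently and privately, retaliates automatically with probability $z$ and otherwise best responds. Let $\lambda$ be the cost of mining a block that is orphaned, and $\alpha$ the net cost of one that is kept. We study a longest-chain model with secret mining, constant costs and no network delay, in which merchants can rent $\beta>1$ times the honest hashrate for as long as needed and pause deposits during a counterattack. Every attack of finite expected size then costs, in expectation, at least
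\[
\Big(1-\frac1\beta\Big)\,\frac{\lambda}{\alpha}\,\frac{z}{1-z}
\]
dollars per dollar stolen. This rate does not depend on the escrow period, the sum at risk, the number of victims or the scale of the block reward. It is exact in the limit of large thefts and fast mining. In a turn-based game where the victims have large but finite budgets and the attacker is unconstrained, $z>\alpha/\lambda$ rules out an attack in every Nash equilibrium. Without reputation costs, this threshold is asymptotically sharp as $\alpha/\lambda\to0$.
\end{abstract}

\section{Introduction}

A Proof-of-Work (PoW) ledger settles disagreements in favor of the chain with the most work~\cite{Nakamoto}. Anyone who can outmine the network for a while can therefore pay a merchant, collect the goods, and publish a heavier chain from which the payment is missing. Budish~\cite{Budish} observed that such a \emph{double-spend} is nearly free when hashrate can be rented, since the attacker's blocks earn rewards.

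Moroz, Aronoff, Narula and Parkes~\cite{MANP} give the following version of the calculation. A block with reward $p_b$, mined at a rental premium $\kappa$, costs $\lambda=(1+\kappa)p_b$. If the attack lowers the coin's price by a fraction $\Delta$, the net cost of a block that stays in the chain is $\alpha=(\kappa+\Delta)p_b$. A payment with $e$ confirmations is then safe only up to $\alpha e$ dollars. Block rewards must grow in proportion to the value at risk, and in a frictionless market no reward is large enough.

The same authors point out that the victim can rent hashrate too. In their Retaliation game, an attacker and one victim take turns reversing the chain at a fixed cost while the coin loses value. If a reputation cost gives the victim the last profitable move, there is a subgame perfect equilibrium with no attack. This leaves open whether retaliation can actually lift Budish's limit. An attacker can choose how far to mine in secret, test merchants before robbing them, and commit to a long fight. Above all, as the authors note in closing, it can rob many merchants at once. Each victim then has far less at stake than the attacker, and would like someone else to pay for the defense.

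\paragraph{Our Contributions.} We add two ingredients. The first is the protocol's own accounting: the winner of a fork pays $\alpha$ per block, whereas the loser's blocks are orphaned and cost $\lambda$. The second is a chance $z_i$ that merchant $i$ is \emph{resolute}, meaning that it privately runs software that defends its own payments and blocks whatever the cost. All other merchants act in their own interest. We need no falling price, reputation cost, agreement to share costs, or change to the consensus rule.

Our main result, Theorem~\ref{thm:cost}, concerns a block-by-block model with random mining, constant costs and no network delay. Merchants can rent $\beta>1$ times the honest hashrate for as long as they wish, and deposits pause while any of them does so. If the self-interested merchants best respond, then every attack that mines finitely many blocks in expectation satisfies
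\begin{equation}\label{eq:intro}
\E[\text{cost of attack}]\;\geq\;\Big(1-\frac1\beta\Big)\frac{\lambda}{\alpha}\,\sum_i\frac{z_i}{1-z_i}\;\E[\text{loss of merchant }i].
\end{equation}
The attacker may commit to its strategy, mine faster and more cheaply than the merchants, and choose victims and amounts adaptively. So in this model the cost of attack scales with the amount stolen, and dividing a theft among equally resolute victims does not weaken the bound. For independent types, Theorem~\ref{thm:tight} gives an attack that matches~\eqref{eq:intro} in the limit of large thefts and fast mining.

The idea is as follows. To keep a merchant with $s$ dollars at stake from fighting, the attacker must be prepared to mine about $s/\alpha$ blocks. With probability $z$ the merchant fights anyway, and those blocks are lost at $\lambda$ each. These costs add up over merchants because each defensive block can be matched to a different orphaned block.

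Second, we consider an attacker with deeper pockets than its victims. Here we use a turn-based game like that of~\cite{MANP}, with many victims and reorganizations of any size. Victim $i$ stands to lose $s_i$ and can finance $B$ blocks, and the attacker has no budget limit. Theorem~\ref{thm:budget} shows that no Nash equilibrium has an attack if the attacker's prize is below
\[
\min\Big\{\frac\lambda\alpha\sum_i\frac{z_i}{1-z_i}\,s_i,\;\;\alpha B\min_i z_i^2\Big\}.
\]
If the attacker itself refuses to quit with probability $\varepsilon$, theft has probability $O(\varepsilon)$, with an explicit constant.

Third, we show that in this game the concern about many victims is justified when resolute merchants are rarer. Without reputation costs and with sufficient budgets, the dividing line is $z=(1+o(1))\,\alpha/\lambda$ as $\alpha/\lambda\to0$. Above it, no theft occurs however it is divided. Below it, a large and suitably divided theft is attempted in every sequential equilibrium (Corollary~\ref{cor:threshold}).

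\medskip

Section~\ref{sec:chain} treats the block-by-block model. Section~\ref{sec:game} treats the turn-based game and examines the assumptions of both. Section~\ref{sec:discussion} interprets the results, and Section~\ref{sec:conclusion} lists open problems.

\subsection{Related Work}

\subsubsection{Economic Security of PoW Systems}

The closest work is~\cite{MANP}, from which we take the idea of deterrence by counterattack, the parameters $\kappa$ and $\Delta$, and the many-victim question. Bonneau~\cite{Bonneau} had mentioned counterattacks earlier. Aronoff and Ardis~\cite{ADESS} include accumulated block rewards in the prize of a two-player retaliation game, and observe that its outcome is indeterminate. Newman~\cite{Newman} argues that an unanswered attack is an equilibrium in many practical cases. We know of no earlier lower bound on the cost of attack that arises from counterattacks by several victims.

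Without counterattacks, the known results for the longest-chain rule are largely negative. Gans and Halaburda~\cite{GH} show that the net cost of a majority attack can be zero or negative. Leshno, Pass and Shi~\cite{LPS} show that block rewards are ineffective at providing economic security. Budish, Lewis-Pye and Roughgarden~\cite{BLR} prove that typical longest-chain protocols cannot guarantee targeted punishment of a majority attacker. The remedies in~\cite{ADESS,LPS,BLR} change the consensus protocol, respectively by penalizing late chains, by halting, and by slashing stake. We change only the behavior of merchants.

\subsubsection{Reputation and Wars of Attrition}

Committed types were introduced by Kreps and Wilson~\cite{KW} and Milgrom and Roberts~\cite{MR}. Bounding a player's payoff in all Nash equilibria by having it imitate such a type is the method of Fudenberg and Levine~\cite{FL}, and we use it in both models. Reputation in wars of attrition is studied in~\cite{KRW,AG}, and with many players in~\cite{Kambe}. Step~1 in the proof of Theorem~\ref{thm:budget} adapts the standard observation from this literature that a rational player fights a possibly committed opponent for only a bounded time. A large reorganization is a jump bid, as in~\cite{DJW,HS}, and our victims face a Volunteer's Dilemma~\cite{Diekmann}. What we add is that orphaning lets the separate imitation bounds be summed, and that the sum is the right answer despite free-riding.

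\section{A Model of Majority Attack With Retaliation}\label{sec:chain}

\subsection{Model}

There are $n$ merchants, an attacker $A$, and honest miners who follow the protocol. We use these parameters:
\begin{itemize}
\item The honest hashrate is $1$. Each merchant can rent up to $\beta>1$, and $A$ can use up to $\beta_A>1$, which may be much larger than $\beta$.
\item A party with hashrate $h$ finds a block in a given time slot with probability $\delta h$. At most one block is found per slot, and $0<\delta\le1/(1+\beta_A+n\beta)$.
\item A merchant pays $\alpha\geq0$ for each of its blocks that is kept, and at least $\alpha$ for each that is orphaned.
\item $A$ pays $\lambda>0$ for each of its blocks that is orphaned, and between $0$ and $\lambda$ for each that is kept. Its total cost is $C$.
\end{itemize}
Costs are net of rewards. Charging rent per block found is the same, in expectation, as charging it per hash.

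The public blocks form a tree. A \emph{chain} is a path from the root to a public block. Difficulty is constant, so the heaviest chains are the longest ones. Play starts from a single public chain, on which some payments may already have been accepted.

Merchants who mine do so on the \emph{defended chain} $H$, which is determined by the public history. At the start, $H$ is the initial chain. Whenever a child of the tip of $H$ becomes public, it is appended to $H$. Each slot $t=1,2,\dots$ has three steps.
\begin{enumerate}
\item $A$ publishes any of its withheld blocks, one at a time and parents first.
\item The merchants publicly choose hashrates in $[0,\beta]$. If all choose zero and the longest chain is unique, the slot is \emph{quiet}. In a quiet slot, $H$ is reset to the longest chain, and merchants may accept payments contained in it. Payments are accepted at no other time.
\item $A$ privately chooses a hashrate and any block to extend, public or withheld. Merchants extend $H$. Honest miners extend a longest chain, with ties broken by $A$. A block found by anyone but $A$ becomes public at once.
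\end{enumerate}
The longest chains \emph{of a slot} are those at its second step. A block is \emph{kept} if it lies on every longest chain of all sufficiently late slots. Otherwise it is \emph{orphaned}.

As play proceeds, $A$ decides whom to pay, when, and how much. Each merchant has a fixed policy for accepting payments, such as waiting for $e$ confirmations. The \emph{loss} $L_i\ge0$ of merchant $i$ can be any measurable function of the play that vanishes when every block in which $i$ accepted a payment is kept. In particular it may include a reputation cost. The attacker's gain $G$ satisfies $0\le G\le\sum_iL_i$, and its profit is $G-C$.

A merchant's \emph{protected blocks} are those in which it has accepted a payment and those it has found. Each merchant privately has one of two types, with the same acceptance policy:
\begin{itemize}
\item A \emph{resolute} merchant chooses hashrate $\beta$ if some longest chain omits one of its protected blocks, and chooses zero otherwise.
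\item A \emph{flexible} merchant may use any strategy. It minimizes the expectation of $L_i$ plus its mining cost.
\end{itemize}
Thus a resolute merchant does not react to a reorganization that harms only others. Types may be correlated. We assume that, given the types of the others, merchant $i$ is resolute with probability at least $z_i\in[0,1)$. We write $\omega_i=z_i/(1-z_i)$ for the corresponding odds.

Finally, given all strategies, we call the attack \emph{finite} if $A$ finds finitely many blocks in expectation. This holds if $A$ has a finite budget of any size. It also holds if $A$'s cost per block is bounded away from zero and $\E[C]<\infty$.

\subsection{Analysis}

We first bound how much the resolute merchants mine. Comparing this with all of $A$'s blocks would not be enough, since $A$ may win some forks and be repaid for them. We also have to rule out that $A$ wears the merchants down using abandoned honest blocks.

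Two blocks \emph{conflict} if no chain contains both. A public block is \emph{doomed} if it conflicts with a block that is at some time protected by a resolute merchant. A slot is \emph{contested} if some resolute merchant mines in it.

\begin{lemma}[Matching]\label{lem:match}
In every play and for every $t$, the number of blocks found by resolute merchants in the first $t$ slots is at most the number of doomed blocks of $A$, plus the number of honest blocks found in contested slots among the first $t$.
\end{lemma}

\begin{proof}
Every protected block of a resolute merchant lies on $H$ from the moment it becomes protected. Indeed, it is on $H$ at that moment, and $H$ can lose blocks only in a quiet slot. In a quiet slot every resolute merchant has chosen zero, so the longest chain contains all of its protected blocks.

The blocks found by resolute merchants therefore lie on one chain and have distinct heights. It suffices to show that if one of them has height $k+1$, then some block of height $k$ is of one of the two kinds in the statement.

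Suppose that resolute merchant $i$ finds a block of height $k+1$ in slot $u\le t$. Let $q<u$ be the last quiet slot before $u$. If there is none, let $q=0$ refer to the initial state. From the reset in slot $q$ until the second step of slot $u$, the chain $H$ only grows and has height at most $k$. Let $u'$ be the first slot in $(q,u]$ in which $i$ mines and the longest chains have height at least $k$. Such a slot exists because $u$ qualifies.

In slot $u'$, some longest chain omits a protected block $a$ of $i$. Let $c$ be the block of that chain at height $k$. Since $a$ is on $H$, its height is at most $k$, so $c$ conflicts with $a$. Hence $c$ is doomed and is not on $H$ in slot $u'$. If $c$ belongs to $A$, we are done.

Suppose it does not. At the reset in slot $q$, the chain $H$ was the unique longest chain and had height at most $k$, so any public block of height $k$ was on $H$. Every block found by a merchant since then is also on $H$. It follows that $c$ was found by honest miners in a slot $w$ with $q\le w<u'$.

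We claim that $i$ mines in slot $w$, so that $w$ is contested. Suppose not. Once $c$ is public, the longest chains have height at least $k$. By the choice of $u'$, merchant $i$ does not mine in slots $w+1,\dots,u'-1$ either. None of the slots $w+1,\dots,u'$ is quiet. So $i$ gains no protected block between the end of the second step of slot $w$ and its choice in slot $u'$, and $a$ was already protected at the earlier time. Then $a$ lay on every longest chain of slot $w$, either because $i$ chose zero, or because $i$ had just accepted a payment in $a$ on the unique longest chain. But $c$ extends a longest chain of slot $w$, so $c$ is a descendant of $a$. This contradicts their conflict.
\end{proof}

Let $Y$ be the total number of blocks found by resolute merchants, and let $X$ be the number of orphaned blocks of $A$.

\begin{lemma}[Resolute merchants prevail]\label{lem:prevail}
If the attack is finite, then whatever the flexible merchants do, all protected blocks of resolute merchants are almost surely kept, and
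\[
(1-1/\beta)\,\E[Y]\le\E[X].
\]
\end{lemma}

\begin{proof}
Among the first $t$ slots, let $N_t$ count the contested slots and $Y_t$ the blocks found by resolute merchants. Whether a slot is contested is settled before its block is drawn. So $\E[Y_t]\ge\beta\delta\,\E[N_t]$, and honest miners find $\delta\,\E[N_t]$ blocks in these slots in expectation. Let $X'$ count the doomed blocks of $A$. By Lemma~\ref{lem:match},
\[
\E[Y_t]\le\E[X']+\delta\,\E[N_t]\le\E[X']+\E[Y_t]/\beta .
\]
Letting $t\to\infty$ gives $(1-1/\beta)\E[Y]\le\E[X']<\infty$. Hence $\E[N_t]$ is bounded, and almost surely only finitely many slots are contested. In every later slot, each longest chain contains all blocks protected by resolute merchants. These blocks are therefore kept, every doomed block is orphaned, and $X'\le X$.
\end{proof}

We can now bound the cost of attack. No optimality is required of $A$, so the bound also covers an attacker that commits to its strategy in advance.

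\begin{theorem}[Cost of attack under retaliation]\label{thm:cost}
In the model above, suppose that the attack is finite and that every flexible merchant best responds to the strategies of the other players. Then
\begin{equation}\label{eq:cost}
\alpha\,\E[C]\;\geq\;\Big(1-\frac1\beta\Big)\lambda\sum_{i=1}^n\omega_i\,\E[L_i].
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$ with $z_i>0$, and let $\tau$ range over the type profiles of the other merchants that have positive probability. Let $y_i(\tau)$ be the expected number of blocks that $i$ finds when it is resolute and the others have types $\tau$.

A flexible $i$ could follow the resolute rule. Nobody else observes its type, so given $\tau$ the play would have the same law as when $i$ is resolute. By Lemma~\ref{lem:prevail}, its payments and its blocks would all be kept, and its expected outlay would be $\alpha y_i(\tau)$. Its actual strategy does at least as well, and mining costs are nonnegative. Also, $L_i=0$ almost surely when $i$ is resolute. Hence
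\[
\E[L_i]\le\alpha\sum_\tau\PP(i\text{ flexible},\tau)\,y_i(\tau).
\]
Our assumption on types says that $\omega_i\,\PP(i\text{ flexible},\tau)\le\PP(i\text{ resolute},\tau)$. Multiplying by $\omega_i$ and summing over merchants gives
\[
\sum_i\omega_i\,\E[L_i]\le\alpha\,\E[Y].
\]
The result follows from Lemma~\ref{lem:prevail} and $C\ge\lambda X$.
\end{proof}

The proof asks little of the flexible merchants. It uses only that none of them would gain by switching to the resolute rule.

\begin{corollary}[Safety condition]\label{cor:safe}
Suppose that for every merchant $i$,
\begin{equation}\label{eq:safe}
\frac{z_i}{1-z_i}>\frac{\beta}{\beta-1}\cdot\frac{\alpha}{\lambda}.
\end{equation}
Against best-responding merchants, every finite attack that causes a loss with positive probability has negative expected profit. In every Nash equilibrium in which the attack is finite, almost surely no merchant suffers a loss.
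\end{corollary}

\begin{proof}
A finite attack has $\E[C]<\infty$. If $\sum_i\E[L_i]>0$, then \eqref{eq:cost} and \eqref{eq:safe} give $\alpha\E[C]>\alpha\sum_i\E[L_i]$. This forces $\alpha>0$ and $\E[C]>\E[G]$. In equilibrium that is impossible, since $A$ can secure zero by never mining.
\end{proof}

With the parameters of~\cite{MANP} we have $\alpha/\lambda=(\kappa+\Delta)/(1+\kappa)$, so the block reward cancels from~\eqref{eq:safe}. For $\kappa=0.02$, $\Delta=0$ and $\beta=5$, it is enough that $z_i\geq2.4\%$. If instead $\Delta=0.1$, it is enough that $z_i\ge13\%$. For $\kappa=\Delta=0$, where an unopposed attack is free, any positive $z_i$ will do.

We next show that the constant in Theorem~\ref{thm:cost} is the right one. In a \emph{single theft}, every merchant has already accepted a payment in the same block, and there are no further payments. This payment block is the first of the last $e$ blocks of the initial chain. The theft succeeds if it is orphaned, and then $L_i=s_i>0$.

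\begin{theorem}[A matching attack]\label{thm:tight}
Consider a single theft with $\alpha>0$, in which each merchant $i$ is independently resolute with probability exactly $z_i$. There is a finite attack against which it is a mutual best response for the flexible merchants never to mine. The theft then succeeds with probability $\pi=\prod_i(1-z_i)$, and
\[
\E[C]\;\le\;\frac{\lambda}{1-1/\beta_A}\Big(e+4+\frac1\alpha\sum_{i=1}^n\omega_i\,\E[L_i]\Big).
\]
\end{theorem}

\begin{proof}
Let $\ell_i=\lceil s_i/\alpha\rceil$. The attacker starts a new branch at the parent of the payment block and publishes each block at the first opportunity. It mines on the tip of this branch at rate $\beta_A$ whenever the branch is not strictly longer than the old one. It \emph{retires} for good once some merchant $i$ has found $\ell_i$ blocks, or two different merchants have each found a block. Under this strategy there are never more than two branches.

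Let $J$ count the merchants' blocks up to retirement, so that $J\le\max_i\ell_i$. At any time, the number of blocks $A$ has found is at most $e+1+J$, plus the number of honest blocks added so far to the old branch before retirement. Those honest blocks are found only in slots in which $A$ mines. Arguing as in Lemma~\ref{lem:prevail}, the total number $N$ of $A$'s blocks satisfies
\begin{equation}\label{eq:N}
(1-1/\beta_A)\,\E[N]\le e+1+\E[J],
\end{equation}
whatever the merchants do. So the attack is finite, and almost surely $A$ mines in only finitely many slots. Unless $A$ retires, its branch is strictly longer from some slot on, and the theft succeeds.

Consider a flexible merchant $i$ when the other flexible merchants never mine. If some other merchant is resolute, then by Lemma~\ref{lem:prevail} never mining costs $i$ nothing. If none is, then $i$ either finds $\ell_i$ blocks, at a cost of at least $s_i$, or loses $s_i$ because $A$ never retires. In both cases never mining is optimal. The theft then succeeds exactly when no merchant is resolute, so $\E[L_i]=\pi s_i$.

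It remains to bound $\E[J]$. If no merchant is resolute, then $J=0$. Merchant $i$ is the only resolute one with probability $\omega_i\pi$, and then $J\le s_i/\alpha+1$. If two or more are resolute, they mine in the same slots, namely those in which the new branch is a longest chain. Each of their blocks after the first comes from a different merchant than the first with probability at least $1/2$, so $J$ has conditional expectation at most $3$. Altogether $\E[J]\le3+\sum_i\omega_i\pi s_i/\alpha$. Substitute this into~\eqref{eq:N} and use $C\le\lambda N$.
\end{proof}

The two bounds differ by the factor $(1-1/\beta)(1-1/\beta_A)$ and by an additive term that does not grow with the stakes.

\section{The Retaliation Game with Many Victims}\label{sec:game}

So far a resolute merchant has been able to outlast the attacker. We now reverse this: the victims have finite budgets, and the attacker can always outspend them. We work with a turn-based game, and we use the attacker's incentives as well as those of the victims.

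\subsection{The Multi-Round Model}

An attacker $A$ can gain $V>0$ by double-spending victims $1,\dots,n$, who are listed in an arbitrary order. Victim $i$ stands to lose $s_i>0$, including any reputation cost. A miner whose rewards would be orphaned can be counted as a victim. Each victim can finance at most $B$ blocks in total, where $B$ is a positive integer. For all players, a block costs $\alpha$ if their side wins and $\lambda$ if it loses, where $0<\alpha\le\lambda$.

Moves are public, and each round runs as follows.
\begin{enumerate}
\item $A$ either quits, which ends the game, or mines $m\in\{1,\dots,B+1\}$ blocks to take a lead of $m$. An attack in the first round takes a further $e\ge0$ blocks, to cover the escrow period.
\item The victims who have not yet quit are asked in order. Each either quits for good or fights. Fighting means mining $m$ blocks, which restores the original chain and ends the round. It is possible only within the victim's budget. Once all victims have quit, the game ends and the theft succeeds.
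\end{enumerate}
No victim can answer a lead of $B+1$, so larger leads would be of no use. Let $x$ and $y_i$ be the running totals of blocks mined by $A$ and by victim $i$. Note that $y_i\le x$. At the end of the game, the payoffs are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & attacker & victim $i$\\\hline
theft succeeds & $V-\alpha x$ & $-s_i-\lambda y_i$\\
attacker quits & $-\lambda x$ & $-\alpha y_i$
\end{tabular}
\end{center}

Types are private and, in this section, independent. With probability $z_i\in[0,1)$, victim $i$ is resolute and fights whenever its budget allows. Otherwise it is flexible and maximizes its expected payoff. With probability $\varepsilon\in[0,1)$, the attacker is \emph{obstinate} and follows some fixed strategy that never quits. Otherwise it is \emph{rational} and maximizes its expected payoff. As before $\omega_i=z_i/(1-z_i)$, and we put $z=\min_iz_i$.

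Every round but the last uses at least one of the victims' $nB$ blocks. So the game is finite, it has sequential equilibria, and an obstinate attacker always succeeds.

\subsection{Equilibrium Analysis}

Imitating the resolute type is now risky, because a victim who runs out of money loses all of its blocks. The proof below separates two cases for each victim. If the attacker has mined little when the victim would quit, then a rational attacker will give up soon, and imitation is safe. If the attacker has mined a lot, then it has already put enough at risk.

\begin{theorem}[No attack in every equilibrium]\label{thm:budget}
In the turn-based game, let
\[
V^*=\min\Big\{\frac\lambda\alpha\sum_{i=1}^n\omega_is_i,\;\;z^2\alpha B\Big\},
\]
and suppose that $V<V^*$. In every Nash equilibrium, the theft succeeds with probability at most
\[
\varepsilon\Big(1+\frac{\lambda}{\alpha z^2}\cdot\frac{V^*}{V^*-V}\Big).
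\]
If $\varepsilon=0$, then in every Nash equilibrium $A$ quits at once.
\end{theorem}

\begin{proof}
Since $V^*>0$ we have $z>0$. Choose $\sigma_i\in(0,s_i]$ with $(\lambda/\alpha)\sum_i\omega_i\sigma_i=V^*$, and put
\[
T_i=\frac{\sigma_i}{\alpha},\qquad M=\frac{V^*}{\lambda z^2}.
\]
Then $\lambda T_i\le V^*/\omega_i\le V^*(1-z)/z$, and so
\begin{equation}\label{eq:sizes}
V^*+\lambda T_i\;\le\;V^*/z\;=\;z\lambda M\;\le\;z\alpha B.
\end{equation}
In particular $T_i<M\le B$.

Fix a Nash equilibrium. By Kuhn's theorem, we may suppose that each player independently draws a pure strategy at the start. We draw the flexible strategy of each victim independently of its type, and do so even if the victim turns out to be resolute. The \emph{decision point} of victim $i$ is the first time at which it is asked and its flexible strategy says to quit. Until then, play does not depend on the type of $i$. Define these events:
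\begin{itemize}
\item $R_i$: victim $i$ is resolute.
\item $D_i$: victims $1,\dots,i-1$ are flexible, and the decision point of $i$ is reached.
\item $D_i^-$ and $D_i^+$: the parts of $D_i$ on which $x\le T_i$ and $x>T_i$, respectively, at that point.
\item $W$: the theft succeeds. $W_0$: it succeeds and no victim is resolute.
\end{itemize}
Each of $D_i^-$ and $D_i^+$ is independent of $R_i$, given the type of $A$. The events $D_i\cap R_i$ are disjoint, and $W_0\subseteq D_i$ for every $i$. Below, $\PP$ and $\E$ are conditional on a rational attacker, and $\PP'$ is conditional on an obstinate one. Inside an expectation, $x$ is the final total.

\medskip\noindent\emph{Step 1: On $D_i^-\cap R_i$, a rational attacker almost surely quits, with $x\le M$.}

Let $a$ be a pure strategy that the rational attacker uses with positive probability, so that $a$ is a best response. Let $h$ be a history that has positive probability under $a$, has $x\le T_i$, and ends with victim $i$ fighting. Victim $i$ has always fought in $h$, as the resolute type does with certainty. So given $h$, it is resolute with probability at least $z$.

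Follow $a$ from $h$ against a resolute $i$. No other victim is asked while $i$ fights, so this play is deterministic until one of two things happens. Either $A$ quits with some total $\bar x$, or $i$ cannot pay, in which case $x>B$. The attacker's payoff never exceeds $V-\alpha x$. Its expected payoff given $h$ is therefore at most $V-z\lambda\bar x$ in the first case, and at most $V-z\alpha B$ in the second.

Quitting at $h$ would give at least $-\lambda T_i$, and $a$ does at least as well. By~\eqref{eq:sizes} and $V<V^*$, this excludes the second case and gives $\bar x\le M$ in the first. On $D_i^-\cap R_i$, victim $i$ can afford to fight at its decision point and does so. Play thus passes through such a history $h$, which proves the claim.

\medskip\noindent\emph{Step 2: The victims' incentives.}

Consider this deviation by a flexible victim $i$. If $x\le T_i$ at its decision point, it goes on fighting, and quits only when asked with $x>M$. Otherwise it plays as before. This is affordable because $M\le B$. The deviation changes play exactly on $D_i^-$, since no resolute victim can have quit while $x\le T_i$.

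Suppose that $A$ is rational and $D_i^-$ occurs. By Step~1, the deviation produces the same play as a resolute $i$ would, and costs at most $\alpha x$. The original strategy costs at least $\sigma_i$ if the theft succeeds, and at least zero otherwise. If instead $A$ is obstinate, the theft succeeds under either strategy, and the deviation costs at most $\lambda M$ more. Since the deviation is not profitable,
\[
\sigma_i\,\PP(D_i^-\cap W\mid R_i^c)\le\alpha\,\E[x\one_{D_i^-}\mid R_i]+\frac{\varepsilon}{1-\varepsilon}\,\lambda M\,\PP'(D_i^-).
\]
Multiplying by $z_i$ and using $W_0\subseteq W\cap R_i^c$ gives
\begin{equation}\label{eq:low}
\omega_i\sigma_i\,\PP(D_i^-\cap W_0)\le\alpha\,\E[x\one_{D_i^-\cap R_i}]+\frac{\varepsilon}{1-\varepsilon}\,\lambda M\,\PP'(D_i^-\cap R_i).
\end{equation}
For $D_i^+$, independence alone gives
\begin{equation}\label{eq:high}
\omega_i\sigma_i\,\PP(D_i^+\cap W_0)\le\omega_i\sigma_i\,\PP(D_i^+\cap R_i^c)=\alpha T_i\,\PP(D_i^+\cap R_i).
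\end{equation}
Define
\[
Q=\lambda\sum_i\big(x\one_{D_i^-\cap R_i}+T_i\one_{D_i^+\cap R_i}\big),\qquad
\eta=\frac{\varepsilon}{1-\varepsilon}\cdot\frac{\lambda^2M}{\alpha}.
\]
Add \eqref{eq:low} and \eqref{eq:high}, sum over $i$, and multiply by $\lambda/\alpha$. Since $W_0\subseteq D_i$ and the events $D_i\cap R_i$ are disjoint, we obtain
\begin{equation}\label{eq:charge}
V^*\,\PP(W_0)\le\E[Q]+\eta.
\end{equation}

\medskip\noindent\emph{Step 3: The attacker's payoff.}

We claim that the payoff $U$ of a rational attacker almost surely satisfies
\[
U\le V\one_{W_0}-Q-(V^*-V)\one_{W\setminus W_0}.
\]
At most one term of $Q$ is nonzero. On $W_0$ we have $Q=0$ and $U\le V$. Outside $W$ we have $U=-\lambda x\le-Q$, because $x>T_i$ on $D_i^+$. On $W\setminus W_0$ a resolute victim has quit, so $x>B$. By Step~1, none of the events $D_i^-\cap R_i$ occurs there, so $Q\le\lambda\max_iT_i$. Then~\eqref{eq:sizes} gives $U\le V-\alpha B\le V-V^*-Q$. This proves the claim.

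The attacker can secure zero by quitting at once. Taking expectations and using~\eqref{eq:charge},
\[
0\le\E[U]\le\eta-(V^*-V)\,\PP(W).
\]
The overall probability of success is thus at most $\varepsilon+(1-\varepsilon)\eta/(V^*-V)$, which is the stated bound. If $\varepsilon=0$, then $\PP(W)=0$. Hence $\E[U]=-\lambda\E[x]$, which forces $x=0$ almost surely.
\end{proof}

Some condition on $B$ is unavoidable. If $V>\alpha(e+B+1)$, the attacker wins with certainty, and at a profit, by taking a lead of $B+1$. So the budget term in $V^*$ is right up to the factor $z^2$ and the additive cost of $e+1$ blocks. We now show that a condition on the $z_i$ is unavoidable too.

\begin{theorem}[Attack in every equilibrium]\label{thm:attack}
In the turn-based game, let $\varepsilon=0$, $s=\max_is_i$ and $Z=1-\prod_i(1-z_i)$. If
\begin{equation}\label{eq:attack}
(1-Z)\,V>(\alpha+Z\lambda)\Big(e+1+\frac s\alpha\Big),
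\end{equation}
then for every $B$ and in every sequential equilibrium, $A$ attacks with probability one and has positive expected profit.
\end{theorem}

\begin{proof}
Let $A$ open with the lead $m=\min\{\lfloor s/\alpha\rfloor+1,\,B+1\}$ and quit if anyone fights. A flexible victim either cannot fight, or would pay at least $\alpha m>s_i$ by fighting. Quitting costs it at most $s_i$, so it quits. With probability $1-Z$ all victims are flexible, and the theft succeeds. This strategy therefore earns at least $(1-Z)V-(\alpha+Z\lambda)(e+m)$, which is positive by~\eqref{eq:attack}. Quitting at once earns zero and so is never played.
\end{proof}

Together, the two theorems locate the point at which dividing a theft starts to defeat retaliation. In the next statement the victims lose $g$ dollars for each dollar stolen, so $g=1$ means that there is no reputation cost.

\begin{corollary}[Threshold for many victims]\label{cor:threshold}
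In the turn-based game, let $\varepsilon=0$, let $z_i=z$ for all $i$, and let $\sum_is_i=gV$ with $g\ge1$. Put $\theta=\alpha/\lambda$.
\begin{enumerate}[label=(\roman*)]
\item If $z>\theta/g$ and $B>V/(\alpha z^2)$, then no Nash equilibrium has an attack, whatever the number of victims and the division of the stakes.
\item If $z<(1-3\sqrt\theta)\,\theta/g$, there are $n=\lceil g/\sqrt\theta\,\rceil$ victims with equal stakes, and $V$ is large enough, then for every $B$ the attacker attacks in every sequential equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), both terms in the definition of $V^*$ exceed $V$, so Theorem~\ref{thm:budget} applies. In (ii), we have $s=gV/n$ and $Z\le nz$. Dividing~\eqref{eq:attack} by $V$ shows that it holds for all large $V$ provided that
\[
nz+\frac gn+\frac{gz}{\theta}<1.
\]
Here $nz\le\sqrt\theta+\theta/g\le2\sqrt\theta$, while $g/n\le\sqrt\theta$ and $gz/\theta<1-3\sqrt\theta$.
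\end{proof}

\subsection{Modeling Assumptions}

\subsubsection{Some merchants are resolute, and the others can imitate them}

We take the probabilities $z_i$ as given. One reading is that $z_i$ is the chance that an exchange leaves an automatic defense switched on. Such a defense costs nothing in rent when there is no attack. The attacker must be unable to tell it apart from a flexible merchant that behaves in the same way. A merchant known to be incapable of retaliating has $z_i=0$, and we prove no protection for thefts aimed only at such merchants. Corollary~\ref{cor:threshold}(ii) with $z=0$ shows that, for $\theta<1/9$, no proportional reputation cost can substitute for resolute types.

\subsubsection{Merchants can raise large sums}

This is our most demanding assumption. In Section~\ref{sec:chain} merchants have no budget limit, although by Lemma~\ref{lem:prevail} the resolute ones together mine at most $\beta/(\beta-1)$ times as much as the attacker in expectation. Against an unconstrained attacker, Theorem~\ref{thm:budget} asks each victim for access to more than $V/(\alpha z^2)$ blocks. For $\kappa=0.02$, $\Delta=0$ and $z=0.1$, this is credit of about $5000\,V$. When $\varepsilon=0$ it is never drawn in equilibrium, but it must be available.

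\subsubsection{Costs per block are constant}

We ignore network delay and difficulty adjustment, and we use one value of $\alpha$ throughout a fight. It should be read as including interest, any fall in the coin's price, and any lost business, all per block mined. If a long fight would destroy the coin's value, then $\alpha$ is close to $\lambda$, and our conditions require a large share of resolute merchants. We also assume that kept blocks do not earn the attacker a net profit, which excludes the negative-cost attacks of~\cite{GH}.

\subsubsection{Deposits pause during a counterattack}

In Section~\ref{sec:chain}, merchants see when another merchant is mining, accept no payments at those times, and mine only on $H$. This keeps the protected blocks of all resolute merchants on one chain. Without such a convention, the attacker might pay two resolute merchants on conflicting chains and leave them to fight each other.

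\section{Discussion}\label{sec:discussion}

\paragraph{Retaliation is strongest where block rewards are weakest.}
Without retaliation, the safe payment $\alpha e$ shrinks as the rental market becomes more liquid. The rate in~\eqref{eq:intro} is proportional to $\lambda/\alpha$, and grows. The same repayment of rent that makes an unopposed attack cheap makes a successful defense cheap. Our bounds therefore say most about small chains with deep rental markets, which is where the attacks catalogued in~\cite{MANP} took place.

\paragraph{The attacker pays for its failures.}
A successful theft may still cost the attacker nothing. The cost in Theorem~\ref{thm:cost} is an expectation, and it is incurred in the plays in which the attacker meets a resolute merchant. It also relies on defenders who add hashrate in response to an attack. For these reasons there is no conflict with the impossibility theorem of~\cite{BLR}.

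\paragraph{Orphaning matters.}
If a block cost the same whether it was kept or orphaned, we would have $\lambda=\alpha$, and~\eqref{eq:safe} would require $z_i>1/2$. Paying rewards for orphaned blocks lowers $\lambda$, and withholding rewards from both sides of a fork raises $\alpha$. By Theorems~\ref{thm:cost} and~\ref{thm:tight}, either change lowers the cost per dollar stolen in the limit of large thefts and fast mining.

\section{Conclusion}\label{sec:conclusion}

When merchants can finance counterattacks and each has some chance of retaliating automatically, the expected cost of double-spending is at least proportional to the amount stolen. We have identified the constant, and shown that the victims' contributions to it add up although each would prefer to free-ride. In the turn-based game, deterrence holds in every equilibrium even against a richer attacker, provided that the victims' budgets are large enough.

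Three questions remain. First, we treat finite budgets only in the turn-based game, and only for an attacker that either best responds or never quits. We have not proved such a result under random mining or against general commitments, and we do not know whether the factor $z^2$ in the budget is necessary. Second, it would be useful to derive the probabilities $z_i$ from merchants' choices of software or insurance. Third, Corollary~\ref{cor:safe} needs the attacker's gain to be bounded by the merchants' losses. It does not cover a saboteur or a short seller, who may profit from the fight itself.

\end{document}
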